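# Changing the Rules Without Breaking Them: Safe Modification Synthesis for Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-agent system that is in use has to be modified in small steps, and it has to keep its guarantees after each step. We study this requirement for finite concurrent game models with fixed agents and actions, under the three updates of the Logic for ATL Model Building (LAMB): setting a proposition, redirecting a transition, and adding a state. The *safe synthesis problem* asks for a sequence of updates that achieves a goal and passes only through models satisfying a guarantee. Neither the number of updates nor the number of new states is bounded.

For goals and guarantees in Hybrid ATL, the complexity depends on which states must satisfy the guarantee. If these are the currently reachable states, the problem is EXPTIME-complete, and a solution can be constructed in exponential time. If they are the states that have ever been reachable, it is Ackermann-complete for safety formulas and undecidable in general. If they are all states, it is undecidable already for next-time formulas. In the first case we also solve parity games in which a designer amends the rules between the agents' moves.

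## 1 Introduction

A procedure that allocates resources or selects candidates can rarely be suspended while it is redesigned. Its rules are amended one at a time, and agents act under every intermediate version. If the procedure promises equal treatment, or gives each agent a way to avoid a bad outcome, then each version has to keep that promise.

Galimullin, Gladyshev, Mittelmann and Motamed [10] introduced LAMB to reason about such amendments. They extend Alternating-time Temporal Logic (ATL) [2] with nominals, obtaining Hybrid ATL (HATL), and then with three updates of concurrent game models. They study whether a modification of bounded size achieves a goal, and they ask for algorithms that construct modifications, with or without a bound.

With no bound and no condition on the intermediate models, the existing system hardly matters, since the designer can build a replacement and discard the original. Amending a system differs from replacing it in what has to stay true on the way. We therefore ask for a sequence of updates that achieves a *goal* while every intermediate model satisfies a *guarantee*.

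This is a reachability problem in the infinite space of all finite models. Temporary states can make an otherwise impossible change possible, and exponentially many may be needed. The closest work on safe update sequences concerns fixed networks [14, 15], and a related planning problem with fresh elements is undecidable [1].

Conceptually, we show that the problem turns on the *scope* of the guarantee, that is, on the states at which it must hold. Technically, we obtain the following classification. Models are given explicitly, updates do not change the agents or actions, and each column restricts both the guarantee and the goal.

| Scope | Safety formulas | All of HATL |
|---|---|---|
| *Live*: states reachable now | EXPTIME-complete (Thms 3.5, 3.6) | EXPTIME-complete (Thms 3.5, 3.6) |
| *Exposed*: states ever reachable | Ackermann-complete (Thm 4.4) | undecidable (Thm 4.6) |
| *Global*: all states | undecidable (Thm 4.3) | undecidable (Thm 4.3) |

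All lower bounds hold for one agent with two actions. The algorithm for the live scope constructs a solution, and the bound on its length does not depend on the number of states of the given system. The same method gives decidability, in the live scope, for specifications in LAMB, and in ATL\* and Strategy Logic with perfect recall of action profiles (Corollary 3.7). It also solves games in which the rules are amended forever (Theorem 3.8).

## 2 Reasoning About Safe Modifications

### 2.1 Models

We use the setting of [10]. Let $Agt$ and $Act$ be non-empty finite sets of agents and actions, and let $D=Act^{Agt}$ be the set of action profiles.

**Definition 2.1 (CGM).** A *concurrent game model* is a tuple $M=\langle S,\tau,L\rangle$, where $S$ is a finite set of states, $\tau:S\times D\to S$, and $L$ assigns sets of states to propositions and nominals. A nominal names at most one state, and every state has a name. We write $M_s$ when a state $s$ is designated.

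Each state thus has one *arrow* per profile, and its *label* is the set of propositions true at it. Models are given explicitly, so $|D|\le|M|$.

**Definition 2.2 (Updates).** There are three kinds of update.

- The *substitution* $p_x:=b$, for $b\in\{\top,\bot\}$, sets the value of $p$ at $x$.
- The *redirection* $x\xrightarrow{A}y$ sets $\tau(x,A)$ to $y$.
- A *creation* adds a state with a new name, an empty label and only self-loops.

A *recipe* is a finite sequence of updates.

We write states in place of their names. LAMB also has substitutions $p_x:=\psi$, but in any given pointed model these act as one of the two above.

### 2.2 Hybrid ATL

The formulas of HATL are

$$\varphi::=p\mid\alpha\mid @_\alpha\varphi\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\!\langle C\rangle\!\rangle\mathsf X\varphi\mid\langle\!\langle C\rangle\!\rangle\varphi\,\mathsf U\,\varphi\mid\langle\!\langle C\rangle\!\rangle\varphi\,\mathsf R\,\varphi ,$$

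where $\alpha$ is a nominal and $C\subseteq Agt$. The formula $@_\alpha\psi$ says that $\alpha$ names a state satisfying $\psi$. The formula $\langle\!\langle C\rangle\!\rangle\mathsf X\psi$ says that $C$ has a joint action all of whose completions lead to $\psi$.

We use the standard fixed-point characterisations of the other operators. The formula $\langle\!\langle C\rangle\!\rangle\psi\,\mathsf U\,\chi$ is the least solution of $Z=\chi\vee(\psi\wedge\langle\!\langle C\rangle\!\rangle\mathsf XZ)$, and $\langle\!\langle C\rangle\!\rangle\psi\,\mathsf R\,\chi$ is the greatest solution of $Z=\chi\wedge(\psi\vee\langle\!\langle C\rangle\!\rangle\mathsf XZ)$. The variant of $\mathsf R$ that lets $\chi$ fail at the releasing position works equally well below. We write $\mathsf G\chi$ for $\bot\,\mathsf R\,\chi$. LAMB adds formulas $[\pi]\psi$, meaning that $\psi$ holds after the update $\pi$.

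In a *safety formula*, every $\mathsf U$ is under an odd number of negations and every $\mathsf R$ under an even number. A *next-time formula* contains neither operator. When there is one agent, we write $\Diamond$ for $\langle\!\langle Agt\rangle\!\rangle\mathsf X$.

### 2.3 Safe Synthesis

An *instance* consists of a model $M_s$, a guarantee $\theta$ and a goal $\varphi$. Its set $K$ of *anchors* consists of $s$ and the states named in $\theta$ or $\varphi$. Recipes give new states names that do not occur in these formulas. A state that the specification needs to name can be added to $M$ beforehand.

**Definition 2.3 (Safe synthesis).** Let a recipe produce the models $M=M_0,M_1,\dots,M_t$. Its *scope* at step $i$ is a set $W_i$ of states, defined in one of three ways.

- *Live:* $W_i$ is the set of states reachable from $K$ in $M_i$.
- *Exposed:* $W_i$ is the set of states reachable from $W_{i-1}$ in $M_i$, where $W_{-1}=K$.
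- *Global:* $W_i$ is the set of all states of $M_i$.

Paths may have length zero. The recipe is *safe* if $\theta$ holds in $M_i$ at every state of $W_i$, for all $i\le t$. It is a *solution* if it is safe and $\varphi$ holds at $s$ in $M_t$. The *safe synthesis problem* asks whether a solution exists.

The live scope fits a system that is amended between runs. The exposed scope fits a running system whose agents may make any number of unobserved moves between updates. The global scope also binds states under construction. Every globally safe recipe is safe in the other two scopes. For a guarantee of the form $@_\alpha\gamma$, the three notions coincide.

**Example 2.4.** In an example of [10], two agents with actions $a,b$ move from $\alpha$ to $\beta$ exactly when they choose the same action. Suppose the guarantee says that, at $\alpha$, neither agent alone can force or prevent this move. Then the set of profiles leading to $\beta$ must be $\{aa,bb\}$ or $\{ab,ba\}$. An update changes this set by at most one element. So both versions of the game are acceptable, but no safe recipe leads from one to the other.

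**Example 2.5.** A model has three states. At $\alpha$ the agents select an outcome $\beta_1$ or $\beta_2$, and the outcomes have only self-loops. We want to introduce a fee. The guarantee says that decisions are final and that the outcomes are treated equally:

$$\bigwedge_{i}@_{\beta_i}\langle\!\langle\emptyset\rangle\!\rangle\mathsf X\neg(\alpha\vee\beta_{3-i})\ \wedge\ \big(@_{\beta_1}\langle\!\langle\emptyset\rangle\!\rangle\mathsf X\,\mathit{fee}\leftrightarrow @_{\beta_2}\langle\!\langle\emptyset\rangle\!\rangle\mathsf X\,\mathit{fee}\big).$$

The goal is $\bigwedge_i@_{\beta_i}\langle\!\langle\emptyset\rangle\!\rangle\mathsf X(\beta_i\wedge\mathit{fee})$. Without new states the self-loops must stay, and setting the first fee breaks the guarantee. With a new state $x$ there is a solution. Redirect all arrows of both outcomes to $x$, set the fee at $x$, set it at both outcomes, and restore the self-loops.

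From now on, all models considered for an instance share its anchors. We ignore propositions that do not occur in the specification, and we identify models that differ by renaming non-anchors. A model $N$ *contains* $N'$ if $N'$ is a submodel of $N$ that includes the anchors and is closed under successors.

## 3 The Live Scope

We cover the models that satisfy the guarantee by finitely many sets, called boxes. The designer can move freely inside a box, so it remains to search a finite graph of boxes.

### 3.1 Automata and Boxes

**Definition 3.1 (Automaton).** An *automaton* over $K$ has a finite set $Q$ of states, an initial state $q_0$, and a priority in $\{0,\dots,|Q|\}$ for each state. Each state is either a *test* $p$, $\neg p$, $k$ or $\neg k$, with $k\in K$, or a disjunction or conjunction of pairs $(e,q')$, with $e\in D\cup K\cup\{\varepsilon\}$ and $q'\in Q$.

On a model, the automaton defines a game with positions $(x,q)$. Verifier picks a pair at disjunctions and Refuter at conjunctions. The pairs $(A,q')$, $(k,q')$ and $(\varepsilon,q')$ lead to $(\tau(x,A),q')$, $(k,q')$ and $(x,q')$ respectively. We call the second kind a *jump*. A player who cannot move loses. A test ends the play, and Verifier wins if it is true at $x$. She wins an infinite play if the largest priority seen infinitely often is even. The automaton *accepts at* $x$ if she wins from $(x,q_0)$.

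The size of an automaton includes $|D|$, $|K|$ and the number of propositions. If $N$ contains $N'$, the two models agree on acceptance at the states of $N'$.

Every HATL formula has an equivalent automaton of polynomial size. Push negations inwards, turn $@$ into a jump, and unfold the fixed points. Turn $\langle\!\langle C\rangle\!\rangle\mathsf X$ into a disjunction, over the joint actions of $C$, of conjunctions over their completions, and treat its negation dually. Least fixed points get priority 1 and all other states priority 0. Safety formulas therefore need only priority 0.

We use two known results. First, parity games are positionally determined [6]. Second, take an alternating parity tree automaton of size $n$, possibly with $\varepsilon$-moves, over trees of arity at most $n$ with $2^{O(n)}$ labels. Its emptiness is decidable in time $2^{\mathrm{poly}(n)}$. If it is non-empty, a finite graph with an accepted unfolding can be computed in the same time [6, 25].

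Fix an automaton. A *contract* is a pair $(E,R)$, where $E\subseteq Q$ and $R$ is a set of tuples $(q,j,k,q')$ with $q,q'\in Q$, $k\in K$ and $j$ a priority. A state $x$ *meets* $(E,R)$ if, for every $q\in E$, Verifier has a strategy from $(x,q)$ under which every play satisfies one of the following.

- It never visits an anchor, and she wins it.
- It first visits an anchor at a position $(k,q')$, and $(q,j,k,q')\in R$, where $j$ is the largest priority up to and including that position.

Whether $x$ meets a contract depends only on the part of the model reachable from $x$ before an anchor is met. In particular, it does not depend on the labels or arrows of anchors.

**Definition 3.2 (Box).** A *box* prescribes a label for each anchor and a contract $(E_{k,A},R_{k,A})$ for each $(k,A)\in K\times D$. A model belongs to the box if its anchors have the prescribed labels and each $\tau(k,A)$ meets its contract.

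**Lemma 3.3.** *Let $\mathcal A$ be an automaton of size $n$.*

1. *There are $2^{\mathrm{poly}(n)}$ boxes, and membership in each is defined by an automaton of size $\mathrm{poly}(n)$.*
2. *In time $2^{\mathrm{poly}(n)}$ we can decide whether a box is empty, and otherwise construct a member.*
3. *In time $2^{\mathrm{poly}(n)}$ we can list boxes, called* sound*, whose union is the set of models that $\mathcal A$ accepts at $s$.*

*Hence in time $2^{\mathrm{poly}(n)}$ we can decide whether $\mathcal A$ accepts some model at $s$, and construct one if so.*

*Proof.* (1) A box has a description of polynomial length. To check a contract, simulate $\mathcal A$ from each $q\in E$, remembering $q$ and the largest priority so far. On meeting or jumping to an anchor, stop and consult $R$. To check a box, jump to each anchor, test its label, and start these simulations along its arrows.

(2) The automaton for a contract makes no jumps and never reads past an anchor. It is therefore a tree automaton on $D$-branching trees whose nodes carry either a label or an element of $K$. If a state meets the contract, its unfolding is accepted. Conversely, take a finite graph with an accepted unfolding, and identify each node carrying $k\in K$ with the anchor $k$. Its root then meets the contract.

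If this succeeds for every $(k,A)$, take these graphs, disjoint outside $K$, and let $\tau(k,A)$ be the corresponding root. With the prescribed labels at the anchors, this is a member of the box. Otherwise the box is empty.

(3) For a box $B$, define a game $G_B$ on the positions $K\times Q$. Tests use the prescribed labels, and jumps and $\varepsilon$-moves are as before. Suppose a pair $(A,q)$ is chosen at an anchor $k$. If $q\notin E_{k,A}$, Verifier loses. Otherwise Refuter must choose a tuple $(q,j,k',q')\in R_{k,A}$, and the play passes through a position of priority $j$ to $(k',q')$. Call $B$ *sound* if Verifier wins $G_B$ from $(s,q_0)$. This game has polynomial size.

Let $N$ belong to a sound box. Verifier follows her strategy for $G_B$ at anchors. After each move along an arrow of an anchor, she follows the strategy for its contract until the next anchor. If no further anchor is visited, she wins by the contract. Otherwise the play projects to a play of $G_B$ with the same winner. So $\mathcal A$ accepts $N$.

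Conversely, let $\sigma$ be a positional winning strategy on $N$ from $(s,q_0)$. Put $q$ in $E_{k,A}$ if some $\sigma$-play from $(s,q_0)$ uses the pair $(A,q)$ at $k$. For these $q$, put $(q,j,k',q')$ in $R_{k,A}$ if some $\sigma$-play from $(\tau(k,A),q)$ first meets an anchor at $(k',q')$, with largest priority $j$. Together with the labels of the anchors, this defines a box to which $N$ belongs. Since $\sigma$ is positional, every play of $G_B$ that follows $\sigma$ expands to a $\sigma$-play on $N$ with the same winner. So the box is sound. ∎

A box constrains the arrows of the anchors independently of each other. This lets us replace them one at a time.

**Lemma 3.4.** *Let $N$ and $N'$ belong to a box $B$. There is a recipe, of length polynomial in $|N'|$ and $n$, that turns $N$ into a model containing $N'$ and never leaves $B$.*

*Proof.* Create a copy of each non-anchor of $N'$, and set the labels and arrows of the copies as in $N'$. The copies are not reachable from $K$, so the model stays in $B$.

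Now redirect the arrows of the anchors, one at a time, to their targets in the copy of $N'$. At every stage each $\tau(k,A)$ is its old or its new target. Both meet the contract, whatever the arrows of the anchors are. The labels of the anchors agree throughout. ∎

### 3.2 Synthesis

**Theorem 3.5.** *Let $\theta,\varphi\in\mathrm{HATL}$ and $n=|D|+|\theta|+|\varphi|$. Safe synthesis in the live scope is decidable in time $\mathrm{poly}(|M|)+2^{\mathrm{poly}(n)}$. If a solution exists, one with $2^{\mathrm{poly}(n)}$ updates can be constructed in the same time.*

*Proof.* Let $\mathcal A$ jump to every anchor and check $\langle\!\langle\emptyset\rangle\!\rangle\mathsf G\theta$. A recipe is safe exactly when $\mathcal A$ accepts all its models. The *box graph* has the non-empty sound boxes of $\mathcal A$ as vertices. There is an edge from $B$ to $B'$ if some update $\pi$ takes some $N\in B$ to a model $N^\pi\in B'$.

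Redirecting an arrow to its current target changes nothing, so overlapping boxes are adjacent. Creation does not affect membership in boxes, and the other updates can be undone. Hence the graph is undirected, and only substitutions and redirections need to be considered.

*Computing the graph.* An update mentions at most two states. Treat them as additional anchors if they are not in $K$. This leaves polynomially many choices of $\pi$.

For each choice, we turn the automaton for $B'$ into one that checks $N^\pi\in B'$ while running on $N$. For $p_x:=b$, it uses $b$ as the value of $p$ whenever the current state is $x$. For $x\xrightarrow{A}y$, it jumps to $y$ whenever it would follow $A$ from $x$. Conjoin the result with the automaton for $B$. By Lemma 3.3, we can decide whether the conjunction has a model and construct one, which we call a *witness* of the edge. In the same way we find the *goal boxes*, those with a member satisfying $\varphi$ at $s$, and a witness for each.

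If $\mathcal A$ rejects $M$, there is no solution. Otherwise the proof of Lemma 3.3(3) gives a sound box $B_0$ to which $M$ belongs. This takes polynomial time, since the game has two priorities and the contracts are found by graph search.

*Correctness.* Given a solution, choose a sound box for each of its models, starting with $B_0$. These boxes form a walk to a goal box.

Conversely, take a simple path $B_0,\dots,B_t$ to a goal box. Suppose the current model is in $B_i$, and let $N$ and $\pi$ witness the next edge. By Lemma 3.4, we reach a model containing $N$ without leaving $B_i$. Applying $\pi$ gives a model containing $N^\pi$, which therefore lies in $B_{i+1}$. In $B_t$, we apply the lemma once more, to the witness for the goal. The path and all witnesses have size $2^{\mathrm{poly}(n)}$. ∎

**Theorem 3.6.** *Safe synthesis in the live scope is EXPTIME-hard, already for next-time formulas, one agent and two actions. There are solvable instances of size $\mathrm{poly}(r)$, with one live state at the start and at the end, whose solutions all create at least $2^r-1$ states.*

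*Proof.* Take an input to an alternating polynomial-space machine that always halts and has at most two successors per configuration. The encoding of Fischer and Ladner [9] gives next-time formulas $\chi$ and $\xi$ of polynomial size. Here $\xi$ describes the initial configuration. The formula $\chi$ says that the current label is a non-rejecting configuration, and that the successors carry one next configuration if it is existential, and all of them if it is universal. The machine accepts exactly when some CGM with one agent and two actions satisfies $\chi$ everywhere and $\xi$ somewhere.

Let $M$ have a single state $\alpha$ with an empty label. For new propositions $p_1,p_2$, put

$$\theta=\big(@_\alpha(p_1\leftrightarrow\neg p_2)\big)\to(\chi\wedge @_\alpha\xi),\qquad \varphi=p_1\wedge p_2\wedge\neg\Diamond\neg\alpha .$$

Every solution passes through a model in which exactly one $p_i$ holds at $\alpha$. Its live part is a CGM of the required kind. Conversely, we can build such a CGM with $\alpha$ as its $\xi$-state, set $p_1$, set $p_2$, and restore the self-loops of $\alpha$.

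For the second claim, let $\chi$ say that successors increment an $r$-bit counter modulo $2^r$. ∎

Apart from its running time, the proof of Theorem 3.5 uses only that the guarantee and the goal are given by automata. The translations in the Technical Appendix therefore yield the following.

**Corollary 3.7.** *Safe synthesis in the live scope is decidable, and solutions are computable, for specifications in LAMB. The same holds for ATL\* and for sentences of Strategy Logic [17], with nominals as atoms, when strategies have perfect recall of action profiles.*

For such strategies, one can thus decide whether a mechanism can be amended so that, at every stage, all its pure Nash equilibria for given LTL goals satisfy a given LTL property.

### 3.3 Amending the Rules During Play

Fix a guarantee $\theta$ and formulas $\varphi_1,\dots,\varphi_r$, and let $K_0$ be the set of states named in any of them. A position of the *amendment game* is a pointed model $N_x$ in which $\theta$ holds at every state reachable from $K_0\cup\{x\}$. A round has three steps.

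1. The designer applies a recipe that is safe in the live scope for the anchors $K_0\cup\{x\}$.
2. The round receives as its priority the largest $j$ such that $\varphi_j$ holds at $x$, or 0 if there is none.
3. The agents choose a profile $A$, and the play moves to $\tau(x,A)$.

All players see the whole history. A coalition, which may or may not include the designer, wins a play if the largest priority occurring infinitely often is even. The model can grow without bound along a play.

**Theorem 3.8.** *For HATL formulas, deciding whether a given coalition has a winning strategy from a given position of the amendment game is EXPTIME-complete.*

*Proof.* Build a box graph for each $x\in K_0$, and one for the case $x\notin K_0$. The *class* of a position is the connected component that contains its sound boxes. This is well defined because overlapping boxes are adjacent. By the proof of Theorem 3.5, the designer cannot leave the class in step 1, but can reach a model containing any position of that class.

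The *offer* of a position $N_x$ consists of its priority and, for each $A\in D$, the class of $N_{\tau(x,A)}$. Passing to a containing model does not change the offer. So the set of offers that the designer can produce depends only on the current class.

To compute this set, add anchors $y_A$ for the successors of $x$. Enumerate the equalities among all anchors, a box for $x$, a box for each $y_A$, and a priority. For each of these exponentially many choices, an automaton of polynomial size checks the boxes, the priority and the equations $\tau(x,A)=y_A$. Lemma 3.3 decides whether it has a model.

Now consider the finite game on classes in which the designer picks an offer, the agents of the coalition pick their actions, and the other agents complete the profile. Each choice in either game can be matched in the other, with the same priority and the same next class. So the two games have the same winner. The finite game has exponential size and $r+1$ priorities, and is solved in exponential time.

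For hardness, use $M$ and $\theta$ from Theorem 3.6, with $\varphi_1=\top$, $\varphi_2=@_\alpha(p_1\wedge p_2)$, and the designer as the coalition. ∎

## 4 The Exposed and Global Scopes

Lemma 3.4 abandons the old states, and in the live scope they never matter again. In the other scopes they remain bound by the guarantee. We show that this lets a guarantee count states. All lower bounds in this section use one agent and two actions, and the designated state is named $\alpha$.

### 4.1 Token Machines

**Definition 4.1 (Token machine).** A *token machine* has finitely many *colours*, one of which is *blank*, and finitely many *locations* and *instructions*. An instruction leads from a location $\ell$ to a location $\ell'\ne\ell$. It is either *silent* or a recolouring $c\to c'$ with $c\neq c'$. Each location has a *condition*. This is a Boolean combination of nominals and formulas $Z$, $\Diamond Z$ and $\langle\!\langle Agt\rangle\!\rangle\mathsf GZ$, where $Z$ is a disjunction of colours.

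A *configuration* consists of a location and finitely many coloured *tokens*. Each token has two arrows, leading to tokens or to the colourless state $\alpha$. It is *legal* if every token satisfies the condition of the location. A *move* between legal configurations executes an instruction forwards or backwards, and recolours exactly one token unless the instruction is silent.

**Lemma 4.2.** *From a token machine we can compute in polynomial time a guarantee $\theta$, which is a next-time formula if all conditions are, with the following properties.*

1. *Along a safe recipe in the exposed or global scope, each $W_i$ encodes a legal configuration with tokens $W_i\setminus\{\alpha\}$. Each update either performs a move, or keeps the location and all colours and redirects at most one arrow. New tokens can appear only in the second case. In the global scope they are blank.*
2. *Each legal configuration has a standard encoding. On standard encodings, every move and every redirection between legal configurations is carried out by a globally safe recipe without creations.*

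*Proof.* Use an atom for each colour, location and instruction. The atom for blank is a negated proposition, so that new states are blank. At tokens we read only colour and instruction atoms, and at $\alpha$ only location and instruction atoms.

A token may have the label $\{c\}$, in which case it has colour $c$ and is unmarked. For each recolouring instruction $I:c\to c'$ we allow three more labels, which form a path of single substitutions:

$$\{c\}\;-\;\{c,I\}\;-\;\{c,c',I\}\;-\;\{c',I\}\;-\;\{c'\}.$$

The label $\{c,I\}$ has colour $c$ and the mark $\mathit{pre}_I$. The next two have colour $c'$ and the mark $\mathit{post}_I$. No single substitution connects allowed labels except along these paths.

The guarantee requires $@_\alpha\Diamond\alpha$, so $\alpha$ points to at most one token. The *view* is the mark of this token, or *none* if $\alpha$ points to no marked token. For each mark $\mu$, the guarantee also requires

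$$\mu\to @_\alpha\Diamond\mu. \tag{$*$}$$

The state $\alpha$ may have a label $\{\ell\}$, with view none and location $\ell$. For each instruction $I$ from $\ell$ to $\ell'$, we allow three more labels.

| Label of $\alpha$ | Allowed views if $I$ recolours | Location |
|---|---|---|
| $\{\ell,I\}$ | none, $\mathit{pre}_I$ | $\ell$ |
| $\{\ell,\ell',I\}$ | $\mathit{pre}_I$, $\mathit{post}_I$ | $\ell'$ if the view is $\mathit{post}_I$, otherwise $\ell$ |
| $\{\ell',I\}$ | none, $\mathit{post}_I$ | $\ell'$ |

If $I$ is silent, the view must be none. The location is definable by next-time formulas. Finally, the guarantee requires that labels and views are allowed, and that every token satisfies the condition of the location.

(1) Creations, and updates outside the scope, are covered by the second case. Consider a substitution between $\{c,I\}$ and $\{c,c',I\}$ at a token. By $(*)$, the view changes between $\mathit{pre}_I$ and $\mathit{post}_I$. Only the label $\{\ell,\ell',I\}$ allows both. So the location and one colour change together, as $I$ prescribes. Any other substitution at a token keeps its colour and cannot exchange these two views.

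A substitution at $\alpha$ keeps the view. By the table, it changes the location only for a silent instruction, and is then a silent move.

A redirection could change the location only by exchanging the views $\mathit{pre}_I$ and $\mathit{post}_I$. But the token that $\alpha$ pointed to stays in the scope, and it would then violate $(*)$.

(2) In the standard encoding all labels are singletons and $\alpha$ has two self-loops. To apply $I$ to a token $x$, give $\alpha$ the label $\{\ell,I\}$ and point one of its arrows at $x$. Then relabel in this order: $x$ to $\{c,I\}$, $\alpha$ to $\{\ell,\ell',I\}$, $x$ to $\{c,c',I\}$, $\alpha$ to $\{\ell',I\}$, $x$ to $\{c',I\}$, and $x$ to $\{c'\}$. Restore the self-loop and relabel $\alpha$ to $\{\ell'\}$. Silent moves change only the label of $\alpha$, backward moves reverse these steps, and a redirection is a single update. ∎

We represent a counter by a colour, whose value is its number of tokens. An increment recolours a blank token, and a decrement makes a token blank. A zero test is a location whose condition forbids the colour, and which is entered and left silently. A *rule* is a chain of instructions that makes some decrements, then tests a possibly empty set of counters for zero, and then makes some increments.

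A deterministic two-counter machine thus becomes a token machine. We assume that such machines start and halt with zero counters. The location and counter values after a forward move are determined by those before it. So the property of leading to the halting location is preserved by moves in both directions. This gives an observation that goes back to Post [19]:

> (†) If moves in either direction connect the initial configuration to the halting location, then the machine halts.

**Theorem 4.3.** *Safe synthesis in the global scope is undecidable, already for next-time formulas, one agent and two actions.*

*Proof.* Apply Lemma 4.2 to a deterministic two-counter machine. Start at its initial location with no tokens, and let the goal be its halting location. If the machine halts, create enough blank tokens and simulate it. Conversely, a solution changes the location and the counters only by moves, so the machine halts by (†). Halting is undecidable [16]. ∎

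### 4.2 Safety Formulas in the Exposed Scope

In the exposed scope, the designer can prepare tokens of any colour out of reach and then expose them. Counters may therefore increase without a move.

We write Ackermann for the class $\mathbf F_\omega$, with completeness under primitive recursive reductions [23].

**Theorem 4.4.** *If the guarantee and the goal are safety formulas, safe synthesis in the exposed scope is Ackermann-complete. Hardness holds for next-time formulas, one agent and two actions.*

*Proof of the upper bound.* Take an automaton with only priority 0 that has states $q_\theta$ and $q_\varphi$ for the two formulas. A *snapshot* is a model with a set $a(x)\subseteq Q$ containing $q_\theta$ at each state $x$, subject to the following conditions. Call a position $(y,q)$ good if $q\in a(y)$. Every test in $a(x)$ must be true at $x$. Some pair of each disjunction in $a(x)$, and every pair of each conjunction in $a(x)$, must lead to a good position. Verifier then wins from all good positions. Conversely, if $\theta$ holds everywhere, her winning positions define a snapshot.

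For snapshots $X,Y$, write $X\to Y$ if some model $N$ contains the model of $X$, and the model of $Y$ is $N^\pi$ for a substitution or redirection $\pi$ at a state of $X$. The update may be trivial. Let $X_0$ be the live part of $M$ with its winning positions. If this is not a snapshot, there is no solution.

A solution exists exactly when $X_0\to^*Y$ for some $Y$ with $q_\varphi\in a(s)$. Indeed, the exposed parts along a solution form such a chain. Conversely, a step is realised by building $N\setminus X$ from new states and then applying $\pi$. The exposed states stay inside the current snapshot throughout.

The *type* of a state $x$ consists of its label, the set $a(x)$, and its identity if it is an anchor. Its *neighbourhood* consists of its type and the type of each $\tau(x,A)$. Being a snapshot depends only on which neighbourhoods occur. Write $X\preceq Y$ if the same neighbourhoods occur in both, each at least as often in $Y$ as in $X$. Below, $|X|$ is the number of states of $X$.

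*Claim A. If $X\preceq Y$, then $X\to^*Y$.* Add duplicates of non-anchors of $X$ until the counts agree, and fix a bijection with $Y$ that preserves neighbourhoods. Redirect the arrows one at a time to agree with $Y$. Each redirection preserves the type of the target, so each stage is a snapshot.

*Claim B. There is $b$, exponential in the input, such that whenever $V\preceq X\to Y$, there are snapshots with $V\preceq X'\to Y'\preceq Y$ and $|Y'|\le|V|+b$.* Let $N$ and $\pi$ witness $X\to Y$. Call two states equivalent if they have the same neighbourhood in $Y$, and either have the same neighbourhood in $X$ or both lie outside $X$. Keep one representative of each class, the state changed by $\pi$, and $|V|$ states that witness $V\preceq X$. Replace every arrow target in $N$, and the target of $\pi$ if it has one, by its representative. Every retained state keeps its neighbourhoods before and after the update. This gives $X'$ and $Y'$.

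Let $U_0$ be the upward closure of $\{X_0\}$. Let $U_{i+1}$ be the upward closure of $U_i$ together with its successors. By Claim A, $\bigcup_iU_i$ is the set of snapshots reachable from $X_0$. By Claim B, $U_i$ is the upward closure of its members with at most $|X_0|+ib$ states, and these can be computed by exhaustive search. We iterate until $U_{i+1}=U_i$, and then look for a member with $q_\varphi\in a(s)$.

As long as the sets grow, we can choose $Y_i\in U_i\setminus U_{i-1}$ with at most $|X_0|+ib$ states. Then $Y_i\not\preceq Y_j$ for $i<j$. The order $\preceq$ is the product order on vectors that record, for each neighbourhood, its count and a bit indicating its absence.

The length theorem for Dickson's lemma [7, 23] applies to sequences in $\mathbb N^e$ with no increasing pair whose $i$-th member has entries at most $b_0+ib$. It bounds their length by the Ackermann function of a primitive recursive function of $e$, $b_0$ and $b$. This gives the upper bound. ∎

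*Proof of the lower bound.* Let $f_0(z)=z+1$ and $f_{j+1}(z)=f_j^{\,z+1}(1)$. Given a deterministic two-counter machine and $r$ in unary, it is Ackermann-hard to decide whether the machine halts with the sum of its counters never exceeding $f_r(r)$ [23]. Following Schnoebelen [24], we compute this bound, run the machine, and then undo the first computation.

Use the counters $z,y_0,\dots,y_r$ and the counters $c_1,c_2$ of the machine. A *calculator* has locations $g,t_1,\dots,t_r$ and the following rules, for $1\le j\le r$.

| From | To | Decrement | Test | Increment |
|---|---|---|---|---|
| $g$ | $g$ | $y_0$ | | $z$ |
| $g$ | $t_j$ | $y_j$ | $y_0,\dots,y_{j-1}$ | $y_{j-1}$ |
| $t_j$ | $t_j$ | $z$ | | $y_{j-1}$ |
| $t_j$ | $g$ | | $z$ | $z$ |

Let $H(y;z)=f_r^{y_r}(\cdots f_0^{y_0}(z)\cdots)$. This function is strictly increasing in every argument. Each return to $g$ preserves $H$ and decreases $(y_r,\dots,y_0)$ lexicographically. So from $y_r=1$, $z=r$ and all other counters zero, the calculator reaches $y=0$ and $z=f_r(r)$.

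Our token machine consists of the following parts, in this order.

1. A rule from *start* to $g$ tests all counters, then adds 1 to $y_r$ and $r$ to $z$.
2. A calculator has a further rule from $g$ to the initial location of the machine, which tests all counters except $z$.
3. The machine runs with $z$ as its budget. It decrements $z$ before each increment, and increments $z$ after each decrement.
4. A rule from its halting location tests all counters except $z$ and leads to the location $g'$ of a second calculator.
5. A rule from $g'$ to *end* subtracts 1 from $y_r$ and $r$ from $z$, then tests all counters.

The condition of *end* allows only blank tokens. We begin at *start* with no tokens, and the goal is *end*. If the machine halts within the bound, we obtain a solution by running the second calculator backwards.

For the converse, assign a potential to each configuration as follows.

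- At $g$ and $g'$, it is $H(y;z)+c_1+c_2$.
- At either copy of $t_j$, it is $H(y';1)+c_1+c_2$, where $y'$ is $y$ with $z$ added to $y_{j-1}$.
- At the locations of the machine, it is the sum of all counters.
- At *start* and *end*, it is that sum plus $f_r(r)$.

Inside a rule, up to and including its test, use the potential of its source with the decrements so far undone. After the test, use the potential of its target with the remaining increments done.

Every rule, and hence every move, preserves the potential. Every appearance of a non-blank token strictly increases it. A solution starts and ends with potential $f_r(r)$, so its counters change only by moves. It must cross part 3, from the test in part 2 to the test in part 4. At the first of these tests we have $z=f_r(r)$, and all other counters are zero. By (†), the machine halts within this budget. ∎

### 4.3 Eventualities in the Exposed Scope

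Claim A relies on the fact that an arrow can be redirected to any state of the same type. Eventualities can prevent this. We construct arbitrarily large graphs in which every such change creates a forbidden cycle.

There are nine *kinds* $h_t,u_t,d_t$, for $t\in\mathbb Z_3$. For $m\ge1$, the *ladder* $\Lambda_m$ has the nodes and edges

$$h_t^i\to u_t^i\to h_{t+1}^{i+1}\quad(0\le i<m),\qquad h_t^i\to d_t^i\to h_{t+1}^{i-1}\quad(0<i\le m).$$

The superscript is the *level*. The nodes $h_t^0$ are *bottom* and the nodes $h_t^m$ are *top*. The ladder is strongly connected, since moving one level away and back adds 2 to $t$.

A *pattern* is a set of six kinds, consisting of all $h_t$ and one of $u_t,d_t$ for each $t$. Inside a pattern, each full turn through the three values of $t$ changes the level by the same odd number. So $\Lambda_m$ has no cycle inside a pattern.

Suppose some colours are assigned kinds, and some colours of the kinds $h_t$ are declared top or bottom. Let *Lad* be the following condition.

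- A token of kind $h_t$ has a successor of kind $u_t$ exactly when it is not top, and one of kind $d_t$ exactly when it is not bottom.
- A token of kind $u_t$ or $d_t$ has a successor of kind $h_{t+1}$.
- These tokens have no successors of any other kind. Successors without a kind are allowed.
- For every pattern, $\neg\langle\!\langle Agt\rangle\!\rangle\mathsf GZ$ holds, where $Z$ is the disjunction of the colours whose kind is in the pattern.

**Lemma 4.5.** *Suppose the nodes of $\Lambda_m$ are exactly the tokens that have a kind, with matching kinds, top and bottom. Let $x$ be a node that satisfies Lad, and suppose all edges of $\Lambda_m$ that do not start at $x$ are present. Then the successors of $x$ that have a kind are exactly its successors in $\Lambda_m$.*

*Proof.* Suppose $x$ has an edge to a wrong node. By Lad, that node has the kind of a correct successor. Reflecting the ladder exchanges $u$ and $d$, so we may assume that the wrong edge enters or leaves a node of kind $u_t$. It then lies on a path of two edges from some $h_t^i$ to some $h_{t+1}^j$, with $i<m$ and $j\ne i+1$.

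If $j\ge i+2$, continue inside the pattern with $u_t,d_{t+1},d_{t+2}$. The path visits $h_t^{j-2},h_t^{j-3},\dots$ until it reaches $h_t^i$.

If $j\le i$, continue inside the pattern with $u_t,u_{t+1},d_{t+2}$. The path visits $h_t^j,h_t^{j+1},\dots$ until it reaches $h_t^i$, and it never exceeds level $i+1$.

Neither continuation uses an edge starting at $x$. So $x$ lies on a cycle inside a pattern, contradicting Lad. Hence $x$ has no wrong edge. Lad demands a successor of each correct kind, so all correct edges are present. ∎

**Theorem 4.6.** *Safe synthesis for HATL in the exposed scope is undecidable, already for one agent and two actions.*

*Proof.* We store the counters of a deterministic two-counter machine on a ladder, and read recipes backwards. In that direction tokens can disappear but cannot appear, and Lemma 4.5 will keep the nodes of the ladder from disappearing.

*The token machine.* Besides blank, there is one *plain* and one *fresh* colour for each kind. There are also colours $B_t$ and $T_t$ of kind $h_t$, and two counter colours of kind $h_0$. The colours $B_t$ are bottom. Unless stated otherwise, the colours $T_t$ are top and the fresh colours count as having no kind.

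A location *grow* carries a loop with three stages.

1. Nine instructions turn blank tokens into the nine fresh colours.
2. A silent instruction leads to the location *link*.
3. Three instructions turn each $T_t$ into plain $h_t$. Six more turn each fresh $u_t$ and $d_t$ into its plain colour. The last three turn each fresh $h_t$ into $T_t$.

At *link* and at the inner locations of stage 3, the fresh colours have their kinds and the fresh $h_t$ are top. At *link* and the next two locations, the colours $T_t$ are not top. The condition of *link* requires, for each $t$,

$$T_t\to\Diamond\,\mathrm{fresh}\,u_t,\qquad \mathrm{fresh}\,u_t\to\Diamond\,\mathrm{fresh}\,h_{t+1},$$
$$\mathrm{fresh}\,h_t\to\Diamond\,\mathrm{fresh}\,d_t,\qquad \mathrm{fresh}\,d_t\to\Diamond\,T_{t+1}.$$

Silent instructions lead from a location *end* to *grow*, from *grow* to the initial location of the counter machine, and from its halting location to a location *free*. The counter machine uses plain $h_0$ in place of blank.

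Every location except *free* requires Lad, and *free* requires nothing. The location *grow* forbids the counter colours. The location *end* requires every non-blank token to be one of twelve named tokens.

The goal says that the location is *end* and that the twelve named tokens form $\Lambda_1$, coloured with $B_t$, $T_t$ and plain colours. The initial model has location *free* and only these twelve tokens. They are coloured as in the goal, except that plain $h_t$ replaces $T_t$.

*If the counter machine halts, there is a solution.* Start from the goal configuration, with enough blank tokens added and with all spare arrows of the ladder pointing to $\alpha$. Each pass through the loop adds a level, if we set the necessary arrows at the end of stage 1. Grow a ladder with $m\ge2$ and enough plain $h_0$ tokens, run the counter machine, and move to *free*. By Lemma 4.2, this is a globally safe recipe without creations, so its reverse is also one.

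To reach the first model of the reversed recipe from the initial model, build the rest of the ladder out of reach. Then set the arrows of the twelve named tokens. This is safe in the exposed scope because *free* imposes no condition.

*If there is a solution, the counter machine halts.* Read its configurations backwards, stopping just before the location is first *free*. For a fresh colour or a colour $T_t$, define its *quota* at each location. Outside the loop and at *grow*, the quota is 0 for fresh colours and 1 for each $T_t$. Along the loop it changes as the instructions change the count, so it is always 0 or 1. We claim that two invariants hold.

- (I1) None of these colours exceeds its quota.
- (I2) The tokens that have a kind induce a ladder, with matching kinds, top and bottom, whose bottom nodes are anchors.

Both hold at the goal. (I1) is preserved because moves change counts and quotas equally, and other steps can only remove tokens. For (I2) there are four cases.

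*A redirection.* The changed state is exposed both before and after the update. If it is a node of the ladder, it satisfies Lad in the earlier model, and Lemma 4.5 shows that the ladder has the same edges there. If it is not a node, these edges are unchanged anyway. The ladder is strongly connected and contains anchors. So all its nodes are exposed in the earlier model, and none disappears.

*The instruction of stage 2, taken forwards.* Let the current ladder be $\Lambda_m$. Starting from its top nodes, the condition of *link* yields tokens of all nine fresh colours. They are unique by (I1). The condition also supplies all edges of $\Lambda_{m+1}$ that are missing from $\Lambda_m$. By Lemma 4.5, there are no further edges between these nodes.

*The same instruction, taken backwards.* At *link*, the top nodes are the fresh $h_t$. The condition of *link* forces their $d$-successors to be fresh, the $h$-nodes one level lower to have the colours $T_t$, and the $u$-successors of those to be fresh. By (I1), no other token has these colours. That lower level is not the bottom, which has the colours $B_t$. So when the fresh tokens lose their kinds, a ladder with one level fewer remains.

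*Any other move.* It changes no token's kind or its status as top or bottom. This includes the steps of stage 3 at which the meaning of a colour changes, because by (I1) the colour is absent on one side of the step.

This proves the invariants. Counter tokens are nodes of the ladder, so they never disappear, and the counters change only by moves. After its last visit to *grow*, the sequence connects the initial location of the counter machine, with zero counters, to its halting location. By (†), the machine halts. ∎

## 5 Related Work

*Model updates and repair.* The models and updates come from [10]. Later work treats granting and revoking actions, including a bounded update existence problem [11], and the strategic addition and removal of edges [4]. Both keep the set of states fixed. Repair has also been studied for transition systems [3, 5] and for game descriptions [13], where the specification concerns the repaired system. To our knowledge, preserving a strategic specification at every step, with unboundedly many new states, has not been studied before.

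*Safe update sequences.* Network update synthesis looks for an order of changes that preserves an LTL property on a given topology [14, 15]. Building a new version out of reach and then switching to it, as in Lemma 3.4, is the idea of two-phase updates [21]. There it suffices that each packet sees a single version. A strategic property compares many paths, and Example 2.4 shows that switching can then be impossible. Boxes identify sets of models within which it always works.

*Reconfiguration and planning.* With one state and propositional formulas, our problem is a connectivity problem for Boolean satisfiability [12]. Ahmetaj et al. [1] show that planning over graph data with fresh elements is undecidable. Their instances supply compound conditional actions. Here every primitive update is available, and only the guarantee restricts its use.

*Techniques.* Contracts adapt the summaries used for parity games on pushdown graphs and on graphs of bounded tree-width [18, 26]. The satisfiability test in Lemma 3.3 parallels the EXPTIME procedure for the hybrid $\mu$-calculus [22]. What we add is that boxes are connected under primitive updates and that their adjacency is computable. Theorem 4.4 uses the methods of well-structured transition systems [7, 8, 24].

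## 6 Discussion & Conclusion

For HATL specifications, safe modifications of unbounded length can be synthesised in exponential time, provided that unreachable states are exempt from the guarantee. If abandoned states remain bound, the problem is Ackermann-complete for safety formulas and undecidable in general. If states under construction are bound too, next-time formulas already make it undecidable.

The guarantee is evaluated on each intermediate model separately. It does not by itself ensure that an eventuality is fulfilled along a play whose rules keep changing. Such a requirement belongs in the objective of the amendment game.

Several questions remain. Our recipes need not be shortest, and we have not considered costs. We have not determined the exact complexity for the logics of Corollary 3.7. Finally, our bounds depend on the set of action profiles, so updates that introduce new actions or agents need a further argument.

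## Technical Appendix

### Automata for the Logics of Corollary 3.7

*LAMB.* We extend the translation of HATL. First replace each $[p_\alpha:=\psi]\chi$ by the equivalent formula

$$(\psi\wedge[p_\alpha:=\top]\chi)\vee(\neg\psi\wedge[p_\alpha:=\bot]\chi).$$

Each occurrence of a subformula is now evaluated after a fixed finite list of updates, none of which depends on the current state. These updates affect only anchors and the states that the list itself creates.

The automaton runs on the unmodified model. When the simulated play is at a created state, the automaton records that state in its own control. The label and arrows of such a state are determined by the list, and its arrows lead to created states or anchors. At all other states, the automaton tests whether it is at an anchor, and uses the modified values and targets where the list prescribes them. It reaches a modified target by a jump, or by recording a created state. Priorities are assigned as for HATL.

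*ATL\* and Strategy Logic.* Unfold the model from the current state into the tree $D^*$, whose nodes carry propositions and the nominals of the specification. A strategy with perfect recall of action profiles is a labelling of this tree by the finite set $Act$. Quantification over strategies, their outcomes and the temporal operators are therefore definable in monadic second-order logic on the tree. By Rabin's theorem [20], an equivalent parity tree automaton can be computed. It is an automaton in the sense of Definition 3.1 that makes no jumps.

In both cases the proof of Theorem 3.5 applies to the resulting automata. ∎
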